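# Minimax prediction for nonparametric hidden Markov models with general state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal rates for predicting a hidden Markov process are well understood when the hidden chain has finitely many states, but the known bounds grow with the number of states. In this paper, we determine the minimax rate when the state space, the transition kernel and the emission densities are all unknown and the state space is arbitrary. The emission densities are $\beta$-Hölder on $[0,1]^d$ and bounded away from zero. We show that if the transition kernel has bounded Shannon capacity, then the minimax Kullback–Leibler risk of predicting the next observation is of exact order $n^{-2\beta/(2\beta+d)}$. This is the rate for independent data, with no logarithmic loss. It requires no mixing, no identifiability, and no smoothness in the hidden variable. The same rate holds when a small fraction of each transition is unrestricted. In contrast, the exponent tends to zero as this fraction tends to one, and bounding the entropy of the hidden state instead of the capacity yields no polynomial rate.

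## 1 Introduction

Hidden Markov models (HMMs) describe a time series as noisy measurements of a latent Markov chain. They are used in speech processing, tracking, econometrics and sequence modeling. In many of these applications the latent state is a continuous, high-dimensional variable with unknown nonlinear dynamics.

A basic learning task is to predict $Y_{n+1}$ from one trajectory $Y_1,\dots,Y_n$ almost as well as the optimal filter, which knows the model. This task is meaningful even when the chain does not mix and the parameters cannot be identified. When the chain has one state it is density estimation, whose minimax Kullback–Leibler (KL) risk for $\beta$-Hölder densities in dimension $d$ is of order $n^{-2\beta/(2\beta+d)}$ [17].

Han, Jiang and Wu [8] treated HMMs with $k$ states and no further assumption on the chain. For Hölder emissions, their Corollary 1 gives the risk bound
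$$
O\Big(\frac{k^2\log n}{n}+\Big(\frac kn\Big)^{\frac{2\beta}{2\beta+d}}\Big). \tag{1.1}
$$
Lehéricy [9] obtained the density estimation rate up to logarithmic factors for finite-state models under mixing assumptions, and named continuous state spaces as a direction for extension. One may discretize a continuous state and apply (1.1). This needs regularity in the hidden variable, and since $k$ must grow with $n$, the bound deteriorates with the hidden dimension. To our knowledge, the minimax rate for a general state space has remained unknown.

We show that a general hidden state costs only a constant factor, provided that one transition can carry only a bounded amount of information. The proof has two main steps. First, we pass each row of the transition kernel through an integral operator, keep finitely many eigen-coordinates, and quantize them into a label. We then represent the process exactly by one that, at most times, remembers only this label. Second, we show that the laws of the observations between such times have the same entropy exponent as a single emission density.

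The main results are the following.

1. We prove an exact regeneration theorem whose number of labels does not depend on the state space or on the target accuracy (Theorem 1). We also prove a covering bound for mixtures of product densities that is free of logarithms and only exponential in the number of factors (Theorem 2).
2. We derive an oracle inequality (Theorem 3) and the exact minimax rate $n^{-2\beta/(2\beta+d)}$ (Theorem 4 and Corollary 1). This covers every model $X_t=f(X_{t-1})+\text{Gaussian noise}$ with $f$ bounded and measurable, in any dimension.
3. We show that neither uniform ergodicity nor a bound on the entropy of the hidden state can replace our assumption (Theorem 5).

Section 2 defines the model class. Section 3 states the approximation results and Section 4 the prediction bounds. Section 5 compares them with earlier work. All proofs are in the Appendix.

## 2 Hidden Markov Models with a Partly Dominated Transition Kernel

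Fix $d\in\mathbb N$, $\beta>0$ and $B>1$, and equip $\mathcal Y=[0,1]^d$ with the Lebesgue measure. Put $\beta_0=\lceil\beta\rceil-1$. Let $\mathcal D$ be the set of probability densities $q\ge 1/B$ on $\mathcal Y$ whose derivatives of orders $0,\dots,\beta_0$ are bounded by $B$, and whose derivatives of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $B$. We write $[k]=\{1,\dots,k\}$ and $Y_s^t=(Y_s,\dots,Y_t)$.

An HMM is a tuple $M=(\mathcal X,\pi,P,q)$. Here $\mathcal X$ is a standard Borel space, $\pi$ is a probability measure and $P$ is a Markov kernel on $\mathcal X$. The function $q$ is jointly measurable, with $q_x:=q(x,\cdot)\in\mathcal D$ for every $x$. The process is generated by
$$
X_0\sim\pi,\qquad X_t\sim P(X_{t-1},\cdot),\qquad Y_t\sim q_{X_t}\quad(t\ge1),
$$
where the $Y_t$ are independent given the chain. Only the $Y_t$ are observed, and all four components of $M$ are unknown.

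**Definition 1.** Let $\Lambda\ge1$ and $\kappa\in[0,1)$. The class $\mathcal M(\Lambda,\kappa)$ consists of the HMMs for which there are a probability measure $\nu$ and a measurable function $p:\mathcal X^2\to[0,\Lambda]$ such that, for every $x$,
$$
P(x,dx')\ge p(x,x')\,\nu(dx'),\qquad \int p(x,x')\,\nu(dx')\ge1-\kappa. \tag{2.1}
$$

The pair $(\nu,p)$ is unknown and may depend on the model. Condition (2.1) is a one-step form of Doeblin's classical domination condition. It allows reducible, periodic and arbitrarily slowly mixing chains.

**Example 1.** Every HMM with $k$ states belongs to $\mathcal M(k,0)$. More generally, a transition density bounded by $\Lambda$ with respect to some probability measure gives a member of $\mathcal M(\Lambda,0)$.

**Example 2 (bounded capacity).** Let $\mathcal M_{\rm cap}(I)$ consist of the HMMs for which some probability measure $\nu$ satisfies
$$
\sup_x \mathrm{KL}\big(P(x,\cdot)\,\|\,\nu\big)\le I.
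$$
The least such $I$ is the Shannon capacity of the channel $P$. Let $\bar p$ be a jointly measurable density of $P$ with respect to $\nu$, and put $p=\min\{\bar p,\Lambda\}$. Since $\int\bar p\log_+\bar p\,d\nu\le I+1$, the truncation removes mass at most $(I+1)/\log\Lambda$. Hence
$$
\mathcal M_{\rm cap}(I)\subset\mathcal M\big(e^{(I+1)/\kappa},\kappa\big)\qquad\text{for every }\kappa\in(0,1). \tag{2.2}
$$

**Example 3 (nonlinear state-space models).** Let $X_t=f(X_{t-1})+\sigma N_t$ in $\mathbb R^D$, where the $N_t$ are independent standard Gaussian vectors and $f$ is measurable with $\|f(x)\|_2\le R$. Taking $\nu$ to be the law of $\sigma N_1$ shows that the model lies in $\mathcal M_{\rm cap}(R^2/2\sigma^2)$, whatever the dimension $D$.

## 3 Approximation Results

Throughout, $A,A_0,A_1,\dots\ge2$ denote constants that depend only on $(\beta,d,B)$. We set
$$
\omega=\min\Big\{1,\frac d{2\beta}\Big\},\qquad \zeta=\frac{\omega d}{8},\qquad \eta=\min\Big\{\frac\zeta8,\frac{\beta\zeta}{24d}\Big\}. \tag{3.1}
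$$

Decompose $L_2(\mathcal Y)=\bigoplus_{g\ge0}W_g$ orthogonally, so that $W_0\oplus\dots\oplus W_g$ is the space of piecewise polynomials of degree at most $\beta_0$ on the dyadic cubes of side $2^{-g}$. Let $D_g$ be the orthogonal projection onto $W_g$. Counting coefficients and using Taylor's theorem gives
$$
\dim W_g\le A_02^{dg},\qquad \|D_gq\|_2\le A_02^{-\beta g}\quad(q\in\mathcal D). \tag{3.2}
$$

Fix an accuracy $\varepsilon=2^{-\beta\Gamma}$, where $\Gamma\ge0$ is real. Define a Hilbert space $\mathcal H\subset L_2(\mathcal Y)$ by
$$
\|f\|_{\mathcal H}^2=\sum_{g\ge0}w_g^2\,2^{2\beta g}\|D_gf\|_2^2,\qquad w_g=\max\{2^{-\eta g},2^{-\eta|g-\Gamma|}\}.
$$
We have $\eta\le\beta$ and $\sum_gw_g^2\le3/(1-2^{-2\eta})$. Thus, for some $A_1\ge B$ independent of $\varepsilon$,
$$
\|f\|_2\le\|f\|_{\mathcal H},\qquad \sup_{q\in\mathcal D}\|q\|_{\mathcal H}\le A_1. \tag{3.3}
$$

We regard the Hilbert tensor power $\mathcal H^{\otimes m}$ as a space of functions on $\mathcal Y^m$. For $1\le j<m$, let $\|F\|_{*,j}$ be the nuclear norm of $F$ across the cut $j$. This is the sum of the singular values of $F$ as an element of $\mathcal H^{\otimes j}\otimes\mathcal H^{\otimes(m-j)}$.

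### 3.1 Reducing the hidden state to finitely many labels

We group the observations into blocks of three and enlarge the set of admissible block densities.

**Definition 2.** Let $A_2=6A_1^3$ and $\delta\in(0,1)$. The set $\mathcal G_\delta$ consists of the probability densities $f$ on $\mathcal Y^3$ with
$$
A_2^{-1}\le f\le A_2,\qquad \|f\|_{\mathcal H^{\otimes3}}\le A_2,\qquad \max_{j=1,2}\|f\|_{*,j}\le A_2/\delta.
$$
A finite kernel $K$ into $\mathcal Y^3\times\mathcal X$ is *$\delta$-regular* if
$$
K(x;dy,dx')=\bar K(x,dx')\,f(x,x';y)\,dy
$$
for a nonnegative kernel $\bar K$ and a jointly measurable $f$ with $f(x,x';\cdot)\in\mathcal G_\delta$ for all $x,x'$.

**Theorem 1.** *Let $\Lambda\ge1$, $\kappa\in[0,1)$ and $1-(1-\kappa)^3<\rho<1$. Put $\delta=\frac12\big((1-\kappa)^3-1+\rho\big)$. There is an integer $k$, depending only on $(\beta,d,B,\Lambda,\delta)$, with the following property. For every $\varepsilon\in(0,1]$ and $M\in\mathcal M(\Lambda,\kappa)$, there are a measurable map $\ell:\mathcal X\to[k]$ and $\delta$-regular Markov kernels $K_0$ from $[k]$ and $K_1$ from $\mathcal X$ such that*
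$$
\mathrm{Law}(Y_1^3,X_3\mid X_0=x)=(1-\rho)K_0(\ell(x);\cdot)+\rho K_1(x;\cdot)\qquad\text{for all }x\in\mathcal X. \tag{3.4}
$$

The identity (3.4) is exact, so the number of labels need not grow with the sample size. Moreover, $\delta$ enters only the nuclear bound in Definition 2. A cut through a product of several blocks splits at most one block, so the factor $1/\delta$ will be paid only once.

### 3.2 Covering numbers for mixtures of product densities

For $m\ge2$, let
$$
\mathcal U_m=\{F\in\mathcal H^{\otimes m}:\ \|F\|_{*,j}\le1\text{ for all }1\le j<m\}.
$$
Every mixture of products of $m$ members of $\mathcal D$ lies in $A_1^m\mathcal U_m$. Let $\mathcal N(S,r)$ denote the least number of closed $L_2$-balls of radius $r$ that cover $S$.

**Theorem 2.** *There is a constant $A_3$ such that, for all $m\ge2$, $\varepsilon\in(0,1]$ and $t\ge1$,*
$$
\log\mathcal N\big(\mathcal U_m,\;A_3^m\,t\,\varepsilon\big)\le A_3^m\,t^{-\omega}\,\varepsilon^{-d/\beta}.
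$$

A bound based on mixed smoothness alone would contain a power of $\log(1/\varepsilon)$ that grows with $m$. The nuclear norm constraints remove this factor.

## 4 Generalization Analysis

### 4.1 Problem settings and notations

Let $P_M^n$ be the law of $Y_1^n$. The minimax cumulative regret under logarithmic loss over a class $\mathcal M$ is
$$
\mathrm{Reg}_n(\mathcal M)=\inf_Q\sup_{M\in\mathcal M}\mathrm{KL}(P_M^n\|Q),
$$
where $Q$ ranges over probability densities on $\mathcal Y^n$. As in [8], the minimax prediction risk is
$$
\mathrm{Risk}_n(\mathcal M)=\inf_{\widehat Q}\ \sup_{M\in\mathcal M,\ \pi P=\pi}\ E\,\mathrm{KL}\big(P_M(Y_{n+1}\in\cdot\mid Y_1^n)\,\big\|\,\widehat Q(\cdot\mid Y_1^n)\big).
$$

The next proposition is a version of the reduction in [8, Propositions 1 and 2]. No memory term appears, because the regret is uniform over initial laws.

**Proposition 1.** *For $\mathcal M=\mathcal M(\Lambda,\kappa)$, we have $\mathrm{Risk}_n(\mathcal M)\le\mathrm{Reg}_{n+1}(\mathcal M)/(n+1)$.*

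### 4.2 An oracle inequality

Theorem 1 cuts the trajectory into pieces of geometric length, which interact only through their labels. Theorem 2 bounds the cost of describing the law of each piece. Together they give the following bound.

**Theorem 3.** *There is a constant $A=A(\beta,d,B)$ such that the following holds. Let $\Lambda\ge1$, $\kappa\in[0,1)$ and $1-(1-\kappa)^3<\rho<1$. Then, for all $n\ge2$ and $\varepsilon\in(0,1]$,*
$$
\mathrm{Reg}_n(\mathcal M(\Lambda,\kappa))\le C\Big\{\varepsilon^{-d/\beta}+(\log n)^2+n\sum_{m\ge1}\rho^{m-1}\min\{A^m\varepsilon^2,m\}\Big\},
$$
*where $C$ depends only on $(\beta,d,B,\Lambda,\kappa,\rho)$.*

### 4.3 Prediction error bounds

Since $A$ does not depend on $\Lambda$ or $\rho$, the series in Theorem 3 is $O(\varepsilon^2)$ once $\rho$ is small. This leads to our main result.

**Theorem 4.** *Let $A$ be as in Theorem 3, and put $\kappa_0=1/(4A)$. Let $\Lambda\ge1$ and $\mathcal M=\mathcal M(\Lambda,\kappa)$.*

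*(i) If $\kappa\le\kappa_0$, then for all $n\ge1$,*
$$
c\,n^{-\frac{2\beta}{2\beta+d}}\le\mathrm{Risk}_n(\mathcal M)\le\frac{\mathrm{Reg}_{n+1}(\mathcal M)}{n+1}\le C\,n^{-\frac{2\beta}{2\beta+d}},
$$
*where $c>0$ depends only on $(\beta,d,B)$ and $C$ only on $(\beta,d,B,\Lambda)$.*

*(ii) Let $\kappa\in[0,1)$, and let $u\in(0,1]$ satisfy $\big(1-(1-\kappa)^3\big)A^u<1$. Then*
$$
\mathrm{Risk}_n(\mathcal M)=O\big(n^{-2u\beta/(2u\beta+d)}\big).
$$

**Corollary 1.** *For every $I\ge0$, we have $\mathrm{Risk}_n(\mathcal M_{\rm cap}(I))\asymp n^{-2\beta/(2\beta+d)}$, with constants depending only on $(\beta,d,B,I)$.*

An admissible $u$ in part (ii) exists for every $\kappa<1$, so the rate is always polynomial. The next theorem shows that part (i) cannot be extended to all $\kappa<1$.

**Theorem 5.** *There is a constant $C_0=C_0(\beta,d,B)$ such that the following holds.*

*(i) If $\kappa\in(0,1)$ and $\gamma:=C_0\log(1/\kappa)<1$, then $\mathrm{Risk}_n(\mathcal M(1,\kappa))=\Omega(n^{-\gamma})$. This remains true if the class is restricted to finite chains with $P(x,\cdot)\ge(1-\kappa)\nu$ for all $x$.*

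*(ii) Over stationary finite-state HMMs in which $X_0$ has Shannon entropy at most $1$, the minimax prediction risk is $\Omega((\log n)^{-2})$.*

The chains in part (i) have mixing time $O(1/(1-\kappa))$, independent of $n$. A bounded mixing time is therefore neither necessary nor sufficient for the rate of independent data. In part (ii), the mutual information between past and future is at most $1$. Thus the supremum over states in Example 2 cannot be replaced by a stationary average.

## 5 Related Work and Summary

The closest work is that of Han, Jiang and Wu [8], whose formulation and suffix-averaging predictor we use. For fixed $k$, Theorem 4 and Example 1 recover the dependence on $n$ in (1.1). Corollary 1 gives a bound that is uniform over all state spaces, finite or not. Other nonparametric results for finite-state chains include [4, 9, 16]. For general state spaces, consistency is known in parametric models [5] and in nonparametric translation models [7]. Polylogarithmic regret is known for linear Gaussian systems [13].

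Sharan, Kakade, Liang and Valiant [11] bound the context length needed for prediction by the mutual information between past and future. The preprint [18] extends their bound to continuous states. Theorem 5(ii) shows that such an information bound does not by itself give a polynomial learning rate. Our hard instances replay stored random strings, in the spirit of the cyclic examples in [11].

Several ingredients of the proofs have earlier sources.

- Splitting a Markov kernel to obtain regeneration is due to Athreya and Ney [1] and Nummelin [10].
- The gain of compactness from composing bounded kernels goes back to Dunford and Pettis [6].
- Shi, Fan, Song, Zhou and Suykens [12] reduce functional inputs by an integral transform followed by eigenfunction truncation. We apply such a step to the rows of the transition kernel.
- Mixture codes over a net are due to Yang and Barron [17].
- Vandermeulen and Ledent [15] and Chhor, Klopp and Tsybakov [3] showed that finite mixtures of product densities can be estimated at nearly the rate of one factor. Theorem 2 allows arbitrary mixing measures and has no logarithmic loss.

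| Assumption on the hidden chain | Minimax prediction risk |
|---|---|
| $k$ states [8] | $O\big(k^2n^{-1}\log n+(k/n)^{2\beta/(2\beta+d)}\big)$ |
| Any state space, bounded capacity | $\Theta(n^{-2\beta/(2\beta+d)})$ |
| Any state space, (2.1) with $\kappa\le\kappa_0$ | $\Theta(n^{-2\beta/(2\beta+d)})$ |
| Any state space, (2.1) with $\kappa<1$ | Polynomial, with exponent tending to $0$ as $\kappa\to1$ |
| Stationary entropy at most $1$ | $\Omega((\log n)^{-2})$ |

*Table 1: Prediction rates for emission densities in $\mathcal D$.*

These results are information-theoretic. The predictor is not computationally efficient, and its risk constant grows rapidly with $\Lambda$. The proof uses the lower bound on the emission densities. We do not locate the value of $\kappa$ at which the exponent begins to decrease.

# Appendix

## A Proof of Main Results

### A.1 Proof of main results in Section 3

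#### A.1.1 Proof of Theorem 1

**Step 1: the labels.** Define $T:L_2(\nu)\to L_2(\nu;\mathcal H)$ by
$$
(Th)(x_2)=\int h(x_1)\,p(x_1,x_2)\,q_{x_1}\,\nu(dx_1).
$$
By (3.3), its Hilbert–Schmidt norm is at most $\Lambda A_1$. Let $\Pi$ be the projection onto the first $N$ eigenfunctions of $T^*T$, or the identity if $\dim L_2(\nu)\le N$. Then $\|T(\mathrm{Id}-\Pi)\|\le\Lambda A_1/\sqrt N$.

The rows $p_x=p(x,\cdot)$ have $L_2(\nu)$-norm at most $\Lambda$. Partition the ball of radius $\Lambda$ in $\mathbb R^N$ into $k=k(N,\Lambda)$ Borel sets of diameter at most $N^{-1/2}$. Let $\ell(x)$ be the index of the set containing the coordinate vector of $\Pi p_x$. This map is measurable. If $\ell(x)=\ell(x')$, splitting $p_x-p_{x'}$ by $\Pi$ gives
$$
\|T(p_x-p_{x'})\|\le\frac{\Lambda A_1}{\sqrt N}+\frac{2\Lambda^2A_1}{\sqrt N}\le\frac{3\Lambda^2A_1}{\sqrt N}. \tag{A.1}
$$

**Step 2: uniform closeness after three transitions.** Define a function on $\mathcal Y^2$ by
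$$
\begin{aligned}
\varphi_{x,x_3}&=\iint p(x,x_1)p(x_1,x_2)p(x_2,x_3)\;q_{x_1}\otimes q_{x_2}\;\nu(dx_1)\nu(dx_2)\\
&=\int p(x_2,x_3)\;(Tp_x)(x_2)\otimes q_{x_2}\;\nu(dx_2),
\end{aligned}
$$
and let $a(x,x_3)$ be its integral over $\mathcal Y^2$. Then $\varphi_{x,x_3}$ is $a(x,x_3)$ times a mixture of products of two members of $\mathcal D$. By (2.1),
$$
a(x,x_3)\le\Lambda,\qquad\int a(x,x_3)\,\nu(dx_3)\ge(1-\kappa)^3. \tag{A.2}
$$

If $\ell(x)=\ell(x')$, then (A.1) gives, for every $x_3$,
$$
\|\varphi_{x,x_3}-\varphi_{x',x_3}\|_2\le\|\varphi_{x,x_3}-\varphi_{x',x_3}\|_{\mathcal H^{\otimes2}}\le3\Lambda^3A_1^2/\sqrt N.
$$
These differences have a common modulus of continuity that depends only on $(\beta,d,B,\Lambda)$. A difference that exceeds $r$ in absolute value at one point therefore exceeds $r/2$ on a set whose measure is bounded below in terms of $r$ and these parameters. So the supremum norms also tend to zero uniformly as $N\to\infty$. We choose $N$, depending only on $(\beta,d,B,\Lambda,\delta)$, such that
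$$
\max\big\{\|\varphi_{x,x_3}-\varphi_{x',x_3}\|_\infty,\ \|\varphi_{x,x_3}-\varphi_{x',x_3}\|_{\mathcal H^{\otimes2}}\big\}\le\frac{\delta^2}{2B^2} \tag{A.3}
$$
whenever $\ell(x)=\ell(x')$.

**Step 3: the remainder is regular.** For each label $i$ in the range of $\ell$, fix a state $x^{(i)}$ with that label. Put $S_i=\{x_3:a(x^{(i)},x_3)\ge\delta\}$. For $\ell(x)=i$ and $x_3\in S_i$, abbreviate $\varphi=\varphi_{x^{(i)},x_3}$ and $a=a(x^{(i)},x_3)$, and set
$$
\psi=\varphi_{x,x_3}-(1-\delta)\varphi=\delta\varphi+(\varphi_{x,x_3}-\varphi).
$$

We have $a/B^2\le\varphi\le aB^2$, and the right side of (A.3) is at most $\delta a/(2B^2)$. In particular $a(x,x_3)\le2a$. The second expression for $\psi$ gives
$$
\tfrac12\delta\varphi\le\psi\le\tfrac32\delta\varphi,\qquad \|\psi\|_{\mathcal H^{\otimes2}}\le2\delta aA_1^2,
$$
and the first gives $\|\psi\|_{*,1}\le3aA_1^2$.

Hence $\int\psi\in[\delta a/2,3\delta a/2]$. The density $\bar\psi=\psi/\int\psi$ therefore satisfies
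$$
\frac1{3B^2}\le\bar\psi\le3B^2,\qquad\|\bar\psi\|_{\mathcal H^{\otimes2}}\le4A_1^2,\qquad\|\bar\psi\|_{*,1}\le6A_1^2/\delta.
$$
Consequently $\bar\psi\otimes q_{x_3}\in\mathcal G_\delta$.

**Step 4: the splitting.** For $\ell(x)=i$, the law of $(Y_1^3,X_3)$ given $X_0=x$ is the sum of four kernels. With respect to $dy\,\nu(dx_3)$, the first three have the densities
$$
(1-\delta)\mathbf 1_{S_i}(x_3)\,\varphi_{x^{(i)},x_3}\otimes q_{x_3},\qquad \mathbf 1_{S_i}(x_3)\,\psi\otimes q_{x_3},\qquad \mathbf 1_{S_i^c}(x_3)\,\varphi_{x,x_3}\otimes q_{x_3}.
$$
The fourth is obtained by attaching the emissions to the nonnegative path measure
$$
P(x,dx_1)P(x_1,dx_2)P(x_2,dx_3)-p(x,x_1)p(x_1,x_2)p(x_2,x_3)\,\nu^{\otimes3}(dx_1,dx_2,dx_3).
$$
All four are $\delta$-regular, by Step 3 and Lemma 1.

The first kernel depends on $x$ only through $i$. By (A.2), its mass is at least
$$
(1-\delta)\big((1-\kappa)^3-\delta\big)\ge(1-\kappa)^3-2\delta=1-\rho.
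$$
Let $K_0(i;\cdot)$ be its normalization; for an unused label, copy the kernel of a used one. Subtracting $(1-\rho)K_0(i;\cdot)$ leaves a sum of four $\delta$-regular kernels with total mass $\rho$. By Lemma 1, this sum equals $\rho K_1(x;\cdot)$ for a $\delta$-regular Markov kernel $K_1$. ∎

#### A.1.2 Proof of Theorem 2

For a multi-index $\mathbf g\in\mathbb N_0^m$, write
$$
G=\sum_ig_i,\qquad s=G-\max_ig_i,\qquad z=G-\Gamma,\qquad D_{\mathbf g}=D_{g_1}\otimes\dots\otimes D_{g_m}.
$$
A multi-index is determined by the position of its first maximal entry, its other $m-1$ entries, and $G$. Therefore
$$
\sum_{\mathbf g}2^{-\eta(s+|z|)}\le2m(1-2^{-\eta})^{-m}. \tag{A.4}
$$

Use $w_g\ge2^{-\eta|g-\Gamma|}$ for one maximal entry and $w_g\ge2^{-\eta g}$ for the others. This gives $\prod_iw_{g_i}\ge2^{-\eta(2s+|z|)}$. Put
$$
\sigma_{\mathbf g}=\varepsilon\,2^{-\beta z+\eta(2s+|z|)},\qquad V_{\mathbf g}=\{\sigma_{\mathbf g}^{-1}D_{\mathbf g}F:F\in\mathcal U_m\}.
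$$
Each $D_g$ is also an orthogonal projection in $\mathcal H$. On $W_g$, the norm of $\mathcal H$ is $w_g2^{\beta g}$ times the $L_2$-norm. Hence every element of $V_{\mathbf g}$ has nuclear norm at most $1$ across every cut, now computed in $L_2$.

**Step 1: covering one block.** There is a cut for which the entries of $\mathbf g$ on each side sum to at most $G-s/2$. If $s=0$, any cut will do. Otherwise, let $i$ be the first index with $g_1+\dots+g_i\ge G/2$. The sums strictly before and strictly after $i$ are both at most $G/2$, and together they are at least $s$. Cut off the larger of these two groups. Both sides of this cut have sum at least $s/2$, which proves the claim.

Let $0<r<1$. The volume bound and the nuclear bound of Lemma 2, together with (3.2), give
$$
\log\mathcal N(V_{\mathbf g},r)\le A_0^m2^{dG}\min\big\{\log(3/r),\ 40\cdot2^{-ds/2}r^{-3}\big\}.
$$
Bound the minimum by the geometric mean with weights $1-\omega/4$ and $\omega/4$, and use $\log(3/r)\le(12/\omega)r^{-\omega/4}$. We obtain
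$$
\log\mathcal N(V_{\mathbf g},r)\le\frac{480}\omega A_0^m\,2^{dG-\zeta s}\,r^{-\omega}. \tag{A.5}
$$
For $r\ge1$, the single center $0$ suffices.

**Step 2: combining the blocks.** Cover $V_{\mathbf g}$ at radius
$$
r_{\mathbf g}=t\,2^{\beta z-3\eta(s+|z|)}.
$$
Since $s\le z+\Gamma$ and $6\eta<\beta$, only finitely many of these radii are smaller than $1$. Summing the centers, multiplied by $\sigma_{\mathbf g}$, gives a cover of $\mathcal U_m$ with radius at most
$$
\sum_{\mathbf g}\sigma_{\mathbf g}r_{\mathbf g}\le t\varepsilon\sum_{\mathbf g}2^{-\eta(s+|z|)}. \tag{A.6}
$$
By (A.5) and $2^{d\Gamma}=\varepsilon^{-d/\beta}$, the logarithm of its size is at most
$$
\frac{480}\omega A_0^m\,t^{-\omega}\varepsilon^{-d/\beta}\sum_{\mathbf g:\,r_{\mathbf g}<1}2^{E_{\mathbf g}},\qquad E_{\mathbf g}=(d-\omega\beta)z-\zeta s+3\eta\omega(s+|z|). \tag{A.7}
$$

We claim that $E_{\mathbf g}\le-\eta(s+|z|)$ for every term in this sum. By (3.1), we have $d/2\le d-\omega\beta\le d$, $\omega\le1$ and $4\eta\le\zeta/2\le d/16$. These inequalities give the claim when $z\le0$.

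If $z>0$, then $r_{\mathbf g}<1$ and $t\ge1$ imply $\beta z<3\eta(s+z)$. Hence $z\le6\eta s/\beta$, and
$$
E_{\mathbf g}+\eta(s+z)\le2dz-\frac\zeta2s\le\Big(\frac{12d\eta}\beta-\frac\zeta2\Big)s\le0.
$$
This proves the claim. Applying (A.4) to (A.6) and (A.7) completes the proof. ∎

### A.2 Proof of main results in Section 4

#### A.2.1 Proof of Proposition 1

Let $Q$ be a density on $\mathcal Y^{n+1}$ with $\sup_{M\in\mathcal M}\mathrm{KL}(P_M^{n+1}\|Q)\le R<\infty$. Let $Q_t$ be its conditional density of coordinate $t+1$ given the first $t$ coordinates. Define
$$
\widehat Q(\cdot\mid Y_1^n)=\frac1{n+1}\sum_{t=0}^nQ_t(\cdot\mid Y_{n-t+1}^n).
$$

Fix a stationary $M\in\mathcal M$, and let $h$ denote conditional differential entropy. The entropies below are finite, since all predictive densities lie in $[1/B,B]$. Conditioning, the Markov property and stationarity give
$$
h(Y_{n+1}\mid Y_1^n)\ge h(Y_{n+1}\mid Y_1^n,X_{n-t})=h(Y_{t+1}\mid Y_1^t,X_0).
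$$
By convexity and stationarity, the risk of $\widehat Q$ is therefore at most
$$
\frac1{n+1}\sum_{t=0}^n\Big\{-E\log Q_t(Y_{t+1}\mid Y_1^t)-h(Y_{t+1}\mid Y_1^t,X_0)\Big\}=\frac1{n+1}\int\mathrm{KL}(P_{M_x}^{n+1}\|Q)\,\pi(dx),
$$
where $M_x$ is the model started at $x$. Every $M_x$ belongs to $\mathcal M$, so the right side is at most $R/(n+1)$. ∎

#### A.2.2 Proof of Theorem 3

Let $\delta$ and $k$ be given by Theorem 1.

**Step 1: nets for the pieces.** For $m\ge1$, let $\mathcal F_m$ be the set of mixtures of products $f_1\otimes\dots\otimes f_m$ with $f_i\in\mathcal G_\delta$. This set does not depend on the model. A cut of $\mathcal Y^{3m}$ splits at most one factor. Each unsplit factor contributes its $\mathcal H^{\otimes3}$-norm multiplicatively to the nuclear norm. Thus every $F\in\mathcal F_m$ satisfies
$$
A_2^{-m}\le F\le A_2^m,\qquad F\in\delta^{-1}A_2^m\,\mathcal U_{3m}. \tag{A.8}
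$$

Apply Theorem 2 with $t=(2A_3^3)^{m/\omega}$, and move the centers into $\mathcal F_m$ by doubling the radius. We obtain a net $\widehat{\mathcal F}_m\subset\mathcal F_m$ with $L_2$-radius $2\delta^{-1}A_2^mA_3^{3m}t\varepsilon$ and
$$
\log|\widehat{\mathcal F}_m|\le2^{-m}\varepsilon^{-d/\beta}. \tag{A.9}
$$

Put $A=A_2^3A_3^6(2A_3^3)^{2/\omega}$, which depends only on $(\beta,d,B)$. Recall that $\mathrm{KL}(F\|\widehat F)\le\int(F-\widehat F)^2/\widehat F$. By (A.8), every $F\in\mathcal F_m$ has an approximant $\widehat F\in\widehat{\mathcal F}_m$ with
$$
\mathrm{KL}(F\|\widehat F)\le\Delta_m:=\min\{4\delta^{-2}A^m\varepsilon^2,\ 2m\log A_2\}. \tag{A.10}
$$

**Step 2: cutting the trajectory.** Fix $M\in\mathcal M(\Lambda,\kappa)$. Write $\bar Y_t=Y_{3t-2}^{3t}$ and $Z_t=X_{3t}$. By (3.4), the process $(\bar Y_t,Z_t)$ can be generated as follows. Draw independent Bernoulli$(\rho)$ variables $\xi_t$. Given the past, draw $(\bar Y_t,Z_t)$ from $K_0(\ell(Z_{t-1});\cdot)$ if $\xi_t=0$, and from $K_1(Z_{t-1};\cdot)$ if $\xi_t=1$. By regularity, conditionally on all the $\xi_t$ and $Z_t$, the blocks $\bar Y_t$ are independent with densities in $\mathcal G_\delta$.

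Let $\tau_1<\tau_2<\cdots$ be the times with $\xi_t=0$, and put $\tau_0=1$. For $j\ge0$, define
$$
m_j=\tau_{j+1}-\tau_j,\qquad i_{j+1}=\ell(Z_{\tau_{j+1}-1}),\qquad U_j=(\bar Y_{\tau_j},\dots,\bar Y_{\tau_{j+1}-1}).
$$
The initial piece $U_0$ may be empty, while $m_j\ge1$ for $j\ge1$. Hence $Y_1^n$ is a fixed function of the record
$$
\mathcal R=(m_j,i_{j+1},U_j)_{j=0}^n.
$$

For $j\ge1$, condition on the earlier triples, with $i_j=i$. The length $m_j$ equals $m$ with probability $(1-\rho)\rho^{m-1}$. Given this length, the piece is generated by $K_0(i;\cdot)$ followed by $m-1$ applications of $K_1$. The law of $(i_{j+1},U_j)$ therefore depends only on $(i,m)$ and has the form
$$
b_{i,m}(i')\,F_{i,m,i'}(y)\,dy,\qquad F_{i,m,i'}\in\mathcal F_m,
$$
where $b_{i,m}$ is a probability vector on $[k]$. If $b_{i,m}(i')=0$, we take $F_{i,m,i'}=1$.

**Step 3: a finite family of laws for the record.** Let $m_*=\lceil\log n/\log(1/\rho)\rceil$. We approximate the law of $\mathcal R$ by a law $Q_M$ with the same sequential structure.

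- The lengths keep their true distributions, which do not depend on $M$.
- Given $m_0$, the label $i_1$ and the piece $U_0$ are independent and uniform.
- For $m\le m_*$, the vector $b_{i,m}$ is replaced by the probability vector proportional to $(\lceil nb_{i,m}(i')\rceil)_{i'\in[k]}$. For $m>m_*$, it is replaced by the uniform vector.
- Each $F_{i,m,i'}$ is replaced by its approximant from (A.10).

Let $\mathcal Q$ be the set of all laws obtained in this way. It is finite, and (A.9) gives
$$
\log|\mathcal Q|\le k^2\varepsilon^{-d/\beta}+k^2m_*\log(n+1). \tag{A.11}
$$

We bound the divergence by the chain rule. Given $m_0$ and $i_1$, the density of $U_0$ is at most $A_2^{m_0}$. Since $Em_0=\rho/(1-\rho)$, the initial triple contributes at most $\log k+\frac\rho{1-\rho}\log A_2$.

For $m\le m_*$, the rounded vector is at least $\frac n{n+k}b_{i,m}$ in every coordinate, so it contributes at most $k/n$ per piece. Lengths larger than $m_*$ have probability $\rho^{m_*}\le1/n$, and the uniform label then contributes at most $\log k$. Consequently,
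$$
\mathrm{KL}(\mathrm{Law}(\mathcal R)\|Q_M)\le k+2\log k+\frac{\rho\log A_2}{1-\rho}+n\sum_{m\ge1}\rho^{m-1}\Delta_m. \tag{A.12}
$$

Let $Q$ be the law of the first $n$ observations under the uniform mixture over $\mathcal Q$. It does not depend on $M$. By data processing,
$$
\mathrm{KL}(P_M^n\|Q)\le\log|\mathcal Q|+\mathrm{KL}(\mathrm{Law}(\mathcal R)\|Q_M).
$$
Combining (A.10), (A.11) and (A.12) proves the theorem. ∎

#### A.2.3 Proof of Theorem 4 and Corollary 1

**Upper bounds.** Under the assumption of part (ii), choose $\rho$ with $1-(1-\kappa)^3<\rho<A^{-u}$. Since
$$
\min\{A^m\varepsilon^2,m\}\le m(A^m\varepsilon^2)^u,
$$
the series in Theorem 3 is $O(\varepsilon^{2u})$. Taking $\varepsilon=n^{-\beta/(2u\beta+d)}$ gives $\mathrm{Reg}_n(\mathcal M)=O(n^{d/(2u\beta+d)})$. Proposition 1 then proves part (ii).

For $\kappa=\kappa_0$, we have $(1-(1-\kappa)^3)A\le3\kappa_0A<1$, so $u=1$ is admissible. The classes increase with $\kappa$, which gives the upper bounds in part (i).

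**Lower bound.** We recall the classical argument for one-state models, whose observations are independent. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^d$ and integral zero. Let $N=\lceil n^{1/(2\beta+d)}\rceil$, and consider
$$
q_\theta(y)=1+c_1N^{-\beta}\sum_{v\in\{0,\dots,N-1\}^d}\theta_v\,\chi(Ny-v),\qquad\theta_v\in\{-1,1\}.
$$
For small enough $c_1=c_1(\beta,d,B)$, all these densities lie in $\mathcal D$. For sign vectors differing in one coordinate, the divergence between the $n$-fold products is $O(c_1^2nN^{-2\beta-d})$. It is at most $1/2$ after decreasing $c_1$.

Given a density estimator, estimate each sign by the nearer of its two candidates in $L_1$ on the corresponding cube. Each wrong sign forces an $L_1$-error of at least $c_1N^{-\beta-d}\|\chi\|_1$ on that cube. By Lemma 3, the worst-case expected $L_1$-error is at least $c_1\|\chi\|_1N^{-\beta}/4$. Pinsker's and Jensen's inequalities give the lower bound in part (i).

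One-state models have capacity zero, so this lower bound also applies to $\mathcal M_{\rm cap}(I)$. The upper bound in Corollary 1 follows from (2.2) with $\kappa=\kappa_0$. ∎

#### A.2.4 Proof of Theorem 5

**Step 1: the models.** Fix a smooth function $\chi$ on $\mathcal Y$ with $\int\chi=0$, $|\chi|\le1/2$, $v:=\int\chi^2>0$ and $1\pm\chi\in\mathcal D$. Put $C_0=8/v^2$ and $L=\lceil C_0\log n\rceil$. We take $n$ sufficiently large throughout.

The state space is $S=[n^2]\times[L]$. From $(i,j)$ with $j<L$, the chain moves to $(i,j+1)$ with probability $\kappa$. Otherwise, and always when $j=L$, it restarts from the uniform distribution $\nu$ on $[n^2]\times\{1\}$. For $\theta\in\{-1,1\}^S$, the emission density at $(i,j)$ is $1+\theta_{ij}\chi$. Let $\alpha$ be the stationary probability of $[n^2]\times\{L\}$.

For part (i), we have $P(x,\cdot)\ge(1-\kappa)\nu$, so the model belongs to $\mathcal M(1,\kappa)$. Column $j$ has stationary probability proportional to $\kappa^{j-1}$. Hence
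$$
\alpha\ge(1-\kappa)\kappa^{L-1}\ge(1-\kappa)n^{-\gamma}.
$$

For part (ii), take $\kappa=1$ and add an absorbing state with uniform emission. Use the stationary law that spreads mass $1/(4\log n)$ uniformly over $S$ and puts the rest on the absorbing state. Its entropy tends to $1/2$, and $\alpha=1/(4L\log n)$.

In both cases $n\alpha\to\infty$. It therefore suffices to show that every predictor has worst-case risk at least $\alpha/(8C_0)-1/n$. The risk of $\widehat Q$ at $\theta$ is
$$
-h_\theta(Y_{n+1}\mid Y_1^n)-E_\theta\log\widehat Q(Y_{n+1}\mid Y_1^n). \tag{A.13}
$$

**Step 2: the first term.** Consider the event
$$
\mathcal E=\Big\{y\in\mathcal Y^L:\ \max_{i\le n^2}\sum_{j=1}^L\theta_{ij}\chi(y_j)\ge vL/2\Big\}.
$$
By Hoeffding's inequality, its Lebesgue measure is at most $n^2e^{-v^2L/2}\le n^{-2}$.

If $X_L=(i,L)$, then $X_j=(i,j)$ for all $1\le j\le L$. The $i$-th sum then has conditional mean $vL$, and Hoeffding's inequality shows that $\mathcal E$ has conditional probability at least $1/2$. Thus $a:=P_\theta^L(\mathcal E)\ge\alpha/2\ge1/(2n)$. Data processing gives
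$$
\mathrm{KL}(P_\theta^L\|\mathrm{Unif})\ge a\log(an^2)-a\ge\frac\alpha4\log n.
$$

By stationarity, $-h_\theta(Y_{t+1}\mid Y_1^t)$ is nondecreasing in $t$. Its sum over $0\le t<L$ is the divergence just bounded. So the first term of (A.13) is at least $\alpha\log n/(4L)\ge\alpha/(8C_0)$, for every $\theta$.

**Step 3: the second term.** Draw the signs $\theta_{ij}$ independently and uniformly. They are independent of the hidden path. Let $\mathcal E'$ be the event that $X_{n+1}\in S$ and $X_{n+1}\in\{X_1,\dots,X_n\}$. A return to a state of $S$ requires a restart, and the last restart must select the same row. Hence $\Pr(\mathcal E')\le n\cdot n^{-2}=1/n$.

Condition on the hidden path and on $Y_1^n$. Outside $\mathcal E'$, the variable $Y_{n+1}$ is uniform. On $\mathcal E'$, its density is at most $2$. Therefore
$$
E\log\widehat Q(Y_{n+1}\mid Y_1^n)\le E\,\widehat Q(Y_{n+1}\mid Y_1^n)-1\le\Pr(\mathcal E')\le1/n.
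$$
Averaging (A.13) over $\theta$ completes the proof. ∎

## B Useful Lemmas

The first lemma collects the closure properties of regular kernels.

**Lemma 1.** *The set $\mathcal G_\delta$ contains all products of three members of $\mathcal D$ and is closed under mixtures. Finite sums of $\delta$-regular kernels are $\delta$-regular. If $\mu(x;dx_1,dx_2,dx_3)$ is a finite nonnegative kernel, then attaching the emission density $q_{x_1}\otimes q_{x_2}\otimes q_{x_3}$ and integrating out $x_1,x_2$ gives a $\delta$-regular kernel.*

**Proof.** A product lies between $B^{-3}$ and $B^3$, and its Hilbert and nuclear norms are at most $A_1^3$. Pointwise bounds are preserved by mixtures. So are the norm bounds, since each norm is a supremum of continuous linear functionals on $\mathcal H^{\otimes3}$.

In a sum of regular kernels, the conditional density given $(x,x')$ is a convex combination of the individual densities, with Radon–Nikodym derivatives as weights. For the last claim, disintegrate $\mu$ with respect to $x_3$; the conditional density is then a mixture of products. The derivatives and the disintegration can be chosen jointly measurable because $\mathcal X$ is standard Borel. ∎

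The next bounds are standard. Covering low-rank matrices through their factors appears, for example, in [2].

**Lemma 2.** *Let $0<r<1$. The Euclidean unit ball of $\mathbb R^N$ has an $r$-net, contained in the ball, of size at most $(3/r)^N$. The set of $N_1\times N_2$ matrices with nuclear norm at most $1$ has a Frobenius $r$-cover whose size has logarithm at most $40\max\{N_1,N_2\}\,r^{-3}$.*

**Proof.** The first claim follows by comparing volumes for a maximal $r$-separated set.

For the second, let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values, and put $J=\lceil4/r^2\rceil\le5/r^2$. Truncation to rank $J$ has squared error
$$
\sum_{j>J}\lambda_j^2\le\lambda_{J+1}\le1/J\le r^2/4.
$$
The truncated matrix equals $UV^\top$, where $U$ and $V$ have $J$ columns and Frobenius norm at most $1$. Replacing each factor by a point of an $(r/4)$-net of its unit ball changes the product by at most $r/2$. The logarithm of the number of pairs is at most $J(N_1+N_2)\log(12/r)$, and $\log(12/r)\le4/r$. ∎

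The last lemma is Assouad's lemma, in the form given by [14, Theorem 2.12].

**Lemma 3.** *Let $\{P_\theta:\theta\in\{-1,1\}^J\}$ satisfy $\mathrm{KL}(P_\theta\|P_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator of $\theta$ has worst-case expected Hamming error at least $J/4$.*
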